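# Tie-Breaking Decides Whether Streaming Bayesian Crowdsourcing Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming Bayesian Inference for Crowdsourcing (SBIC) aggregates noisy labels in one pass, with an error reported to fall exponentially in the number $R$ of labels per task. That guarantee assumes that the algorithm approaches the ground truth. We ask whether it does, and find that the answer depends on how the uniform sampling policy breaks ties. With random ties, we prove exponential decay with its exact order, for every crowd that is better than chance and without knowledge of the true prior. With cyclic ties, that is, plain round robin, the error can tend to zero exponentially, tend to zero only polynomially, or tend to one. We give an explicit criterion that separates the three cases. The last occurs even when 99% of the workers are 90% accurate. These results also hold for assumed density filtering.

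## 1 Introduction

Crowdsourcing compensates for unreliable annotators by collecting several labels per task. If the crowd is better than chance, the error of majority voting falls exponentially in the number of labels, however the tasks are grouped among workers. Bayesian methods improve the exponent by estimating the reliability of each worker (Dawid and Skene, 1979; Liu et al., 2012).

When each worker gives few labels, the strongest guarantees concern iterative algorithms on random assignments. Karger et al. (2014) prove exponential decay above a spectral threshold. Ok et al. (2016) show that belief propagation with the true prior is optimal once each task has enough labels. The one-pass guarantees of Bonald and Combes (2016) instead concern a fixed pool of workers who each label many tasks.

Manino et al. (2019) introduce SBIC, which is meant to need neither several passes nor many labels per worker. They compute its error exponent under a round-robin policy that always selects a least-labelled task. Their calculation assumes, in their Definition 1, that the beliefs eventually concentrate on the truth. This is not automatic. SBIC judges workers by their agreement with its own beliefs, so a group of wrong beliefs can make good workers look bad and thereby reinforce itself.

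We determine when the assumption holds. Our contributions are as follows.

- With random ties, the error of Fast SBIC is $\Theta(F^R/\sqrt R)$ for an explicit $F<1$. This makes the published exponent unconditional, shows that it is tight, and extends it to misspecified priors.
- On periodic schedules, we bound the error from below in terms of the volume growth of the assignment graph.
- With cyclic ties, and numbers of tasks and of labels per worker that are coprime, we classify all crowds outside two boundary cases. The error is exponentially small, $R^{-\Theta(1)}$, or $1-R^{-\Theta(1)}$.
- The crowd and workload in the synthetic experiments of Manino et al. fall in the polynomial case. Their more expensive Sorted SBIC also loses exponential decay there.

Two of our ideas have precedents. Testing the stability of a false belief by the sign of a log-odds drift is standard in misspecified learning (Bohren and Hauser, 2021). Deciding the fate of an island by comparing the speeds of its edges goes back to Gal'perin (1976) for monotone cellular automata. Our process has unbounded memory and is not pathwise monotone, and its edges move linearly in $\log R$. Expansion of the assignment graph also appears in the upper bounds of Dalvi et al. (2013) for spectral methods. We know of no earlier result in which the geometry of the assignment destroys the exponential decay of a streaming Bayesian aggregator.

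Section 2 fixes the model, and Section 3 defines the quantities in our criterion. Section 4 states the theorems, Section 5 applies them to specific crowds, and Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 The one-coin model

There are $M$ tasks with classes $y_i\in\{\pm1\}$. Workers arrive one after another. Each labels $L\ge2$ distinct tasks in consecutive steps, which we call a *session*. A worker has an accuracy $p$, drawn independently from a distribution on $[0,1]$ that we call the *crowd*. Given $p$, her labels are independently correct with probability $p$. We write $\theta=2p-1$, and assume only that $1/2<\mathbb Ep<1$.

The *position* $h\in\{0,\dots,L-1\}$ of a label is the number of earlier labels in its session. The tasks that received those labels are its *predecessors*.

### 2.2 Sampling the data

The uniform policy of Manino et al. (2019, Equation 1) selects a task with the fewest labels among those that the current worker has not labelled. It therefore proceeds in *sweeps*, each of which labels every task once. We compare two ways of breaking ties.

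**Random ties.** The policy selects uniformly among the minimisers.

**Cyclic ties.** The policy selects the minimiser of lowest index. Counting from zero, step $t$ labels task $t\bmod M$.

### 2.3 Aggregating the data

The algorithm keeps log-odds $z_i$, initially zero, and predicts $\operatorname{sign}(z_i)$. It uses a worker prior $\mathrm{Beta}(\alpha,\beta)$ with $\alpha>\beta>0$, which need not match the crowd. A label $x$ on task $i$ in position $h$ triggers the update
$$z_i\leftarrow z_i+x\,W_h(v_1,\dots,v_h).$$
Here $v_k$ is the worker's $k$-th label times the log-odds of its task just before that label arrived. With $\operatorname{sig}(v)=1/(1+e^{-v})$, Fast SBIC is the recursion
$$W_h=\operatorname{logit}\frac{\alpha+\sum_{k=1}^h\operatorname{sig}(v_k+W_{k-1})}{\alpha+\beta+h}.\tag{1}$$
As in the analysis of Manino et al., the sum runs over the worker's past labels.

Assumed density filtering (Minka, 2001) instead retains the exact marginals after each update. Its weight $W_h$ is the logit of the mean of the density proportional to
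$$p^{\alpha-1}(1-p)^{\beta-1}\prod_{k=1}^h\big(p\operatorname{sig}(v_k)+(1-p)\operatorname{sig}(-v_k)\big).\tag{2}$$

We treat both algorithms at once. Put $w_h(a)=\log\frac{a+\alpha}{h-a+\beta}$ and $w_0=\log(\alpha/\beta)>0$.

**Definition 1.** A *reputation rule* is a family of functions $W_h:[-\infty,\infty]^h\to\mathbb R$, for $0\le h<L$, such that:

- (W1) $W_h$ is nondecreasing and Lipschitz in the variables $\operatorname{sig}(v_k)$;
- (W2) $W_h=w_h(a)$ when $a$ arguments are $+\infty$ and the others are $-\infty$;
- (W3) $W_h(0,\dots,0)=w_0$;
- (W4) $W_h(v)+W_h(-v)\ge0$.

**Lemma 1.** Fast SBIC and assumed density filtering are reputation rules.

From now on we fix a reputation rule and let $A=\max_{h,v}|W_h(v)|$. The *margin* $u_i(r)$ is the value of $y_iz_i$ after $r$ sweeps. Let $e_k=+1$ if the worker's $k$-th label is correct and $e_k=-1$ otherwise. With predecessors $i_1,\dots,i_h$, the update becomes
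$$u_i\leftarrow u_i+e_{h+1}W_h(e_1u_{i_1},\dots,e_hu_{i_h}).\tag{3}$$
We write $\operatorname{err}_M(R)$ for the expected fraction of wrong predictions after $R$ sweeps, counting a zero margin as half an error. Constants $c,C>0$ may change from line to line, and never depend on $M$ or $R$.

## 3 Drifts and fronts

Suppose that the algorithm is certain about all $h$ predecessors of a label, and wrong about $k$ of them. Given $p$, the worker agrees with it $N_{h,k}$ times, where $N_{h,k}$ is the sum of independent $\mathrm{Bin}(h-k,p)$ and $\mathrm{Bin}(k,1-p)$ variables. The expected change in the margin is then
$$d_{h,k}=\mathbb E\big[\theta\,w_h(N_{h,k})\big].$$
Let $H$ be uniform on $\{0,\dots,L-1\}$. The average drifts in right and in wrong surroundings are
$$D_+=\mathbb E\,d_{H,0},\qquad D_-=\mathbb E\,d_{H,H}.$$

**Lemma 2.** The drift $d_{h,k}$ is nonincreasing in $k$, and $D_+>0$.

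If $D_-<0$, a region of wrong beliefs sustains itself and can only be corrected from its boundary. Under cyclic ties, influence travels towards higher indices, which we picture as moving to the right. Suppose that the $k$-th left neighbour of a task turned from wrong to right at time $s^kt$, for some $s\in[0,1]$. At a uniformly random time in $[0,t]$, the wrong neighbours are the nearest $\Gamma$, where $\mathbb P(\Gamma\ge k)=s^k$. Taking $\Gamma$ independent of $H$, define the polynomials
$$\Phi_+(s)=\mathbb E\,d_{H,\,\min(\Gamma,H)},\qquad \Phi_-(s)=\mathbb E\,d_{H,\,H-\min(\Gamma,H)}.\tag{4}$$
The task has accumulated a drift of $t\,\Phi_+(s)$ by time $t$. Had its neighbours turned from right to wrong, it would have accumulated $t\,\Phi_-(s)$.

By Lemma 2, $\Phi_+$ decreases from $D_+$ to $D_-$ on $[0,1]$, and $\Phi_-$ increases from $D_-$ to $D_+$. When $D_-<0$, they therefore have unique roots $s_+,s_-\in(0,1)$. Informally, the truth gains one task whenever the budget is multiplied by $1/s_+$. Its mirror image gains one whenever the budget is multiplied by $1/s_-$.

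## 4 Theoretical analysis

We begin with random ties. Let $J_\infty=e_{H+1}\,w_H(\#\{k\le H:e_k=+1\})$ be the change in a margin when all predecessors are known. Define
$$F=\min_{\lambda\ge0}\mathbb E\exp(-\lambda J_\infty).$$

**Theorem 1.** For every crowd we have $F<1$, and under random ties
$$\lim_{M\to\infty}\operatorname{err}_M(R)=\Theta\big(F^R/\sqrt R\big)\qquad\text{as }R\to\infty.$$
If the crowd is $\mathrm{Beta}(\alpha,\beta)$, then $F$ is the constant $F_{fast}(L,\alpha,\beta)$ of Manino et al. (2019).

The reason is that a typical margin stochastically dominates its own negative, and (3) preserves this property even under the wrong prior. Random ties keep supplying independent predecessors, so mistakes do not form lasting groups.

Periodic schedules behave differently. A schedule has *period* $P$ if $L$ divides $PM$ and the order of the tasks repeats every $P$ sweeps. Join two tasks if they ever share a session, and let $B_i(\rho)$ be the ball of radius $\rho$ around $i$ in this graph. Let $h(i,r)$ be the position of task $i$ in sweep $r$.

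**Theorem 2.** Suppose that a schedule has period $P$ and that, for some $b>0$ and every task $i$,
$$\frac1P\sum_{r=1}^Pd_{h(i,r),h(i,r)}\le-b.$$
Then, for every $i$ and $R\ge2$,
$$\mathbb P\big(u_i(R)<0\big)\ge\exp\big(-C\,|B_i(C\log R)|\big).$$
With probability at least $e^{-CM}$, every task is wrong after every sweep. The constant $C$ depends on the schedule only through $P$ and $b$.

Symmetrically, if every average of $d_{h(i,r),0}$ is at least $b$, the same lower bound holds for $\mathbb P(u_i(R)>0)$.

A task that has been wrong for $t$ sweeps has a margin of order $-t$, so correcting it takes a further number of sweeps proportional to $t$. A wrong ball of radius $C\log R$ thus survives for $R$ sweeps. On schedules that satisfy the hypothesis, exponential decay of the error requires exponential growth of the graph.

Cyclic ties give linear growth, and here we can also bound the error from the other side.

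**Theorem 3.** Let ties be cyclic. For all large $R$, and all $M\ge M_0(R)$ coprime to $L$, the following hold.

1. If $D_->0$, then $\operatorname{err}_M(R)\le e^{-cR}$.
2. If $D_-<0$ and $s_+>s_-$, then $R^{-C}\le\operatorname{err}_M(R)\le R^{-c}$.
3. If $D_-<0$ and $s_+<s_-$, then $R^{-C}\le1-\operatorname{err}_M(R)\le R^{-c}$.

In cases 2 and 3, the first sweeps create islands of both signs. An island of the faster sign can grow forever, because its leading edge outruns its trailing edge. There are about $\log R$ places from which such an island could cover a given task at time $R$. The probability that all of them fail is polynomially small.

## 5 Analysis of specific crowds

All three cases of Theorem 3 occur.

**Proposition 1.**

1. For every crowd and prior, $D_-<0$ when $L$ is large enough.
2. For every Beta crowd and every prior, $D_-<0$ implies $s_+>s_-$.
3. If the crowd and the prior are both $\mathrm{Beta}(4,3)$, then $D_->0$ for $L\le3$ and $D_-<0$ for $L\ge4$.
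4. Suppose that $p=0$ with probability $\eta>0$ and $p=p_0<1$ otherwise, where $(1-\eta)p_0>1/2$. For every prior and all large $L$, we have $D_-<0$ and $s_+<s_-$.

Manino et al. simulate the crowd of part 3 with $L=10$. Under cyclic ties and coprime $M$, its error is $R^{-\Theta(1)}$, although the model and the prior are exactly right. Majority voting on the same labels has error at most $\exp(-R(\mathbb E\theta)^2/2)$.

Part 4 includes $\eta=0.01$ and $p_0=0.9$. For this crowd and large $L$, the error tends to zero exponentially with random ties, and tends to one with cyclic ties. The cause is the optimistic prior, which trusts an apparently perfect worker more than it distrusts an apparent liar. Inside a wrong region, it is the liars who appear perfect.

Sorted SBIC predicts task $i$ by running Fast SBIC without the labels of $i$. It then weights each of those labels using the final beliefs on the worker's other $L-1$ tasks. This does not restore exponential decay.

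**Proposition 2.** Let the crowd and the prior be $\mathrm{Beta}(4,3)$, let $L\ge5$, and let ties be cyclic. For all large $R$, and all $M\ge M_0(R)$ coprime to $L$, the error of Sorted SBIC is at least $R^{-C}$.

When $L$ divides $M$, cyclic ties have a simpler defect. One task in $L$ always has position zero, so Fast SBIC classifies it by majority vote. The overall exponent is then no better than that of majority voting.

## 6 Conclusions

The convergence assumed in the analysis of SBIC holds for every better-than-chance crowd when ties are random and there are many tasks. Under plain round robin it can be polynomially slow, or reversed. Breaking ties at random is therefore necessary to specify, and sufficient to obtain the published exponent.

Our results are asymptotic, and the effects may require very large $R$ to become visible. We do not determine the polynomial exponent, the boundary cases $D_-=0$ and $s_+=s_-$, or the full classification when $M$ and $L$ share a factor. Uncertainty sampling is also left open.

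## Appendix A - proofs

Write $X\succeq Y$ for stochastic domination.

**Proof of Lemma 1.** For (1), properties (W1)–(W3) follow by induction on $h$, since the argument of the logit stays in a compact subset of $(0,1)$. For (W4), put $W'_k=W_k(-v)$ and assume $W_k+W_k'\ge0$ for $k<h$. Then
$$\operatorname{sig}(v_k+W_{k-1})+\operatorname{sig}(-v_k+W'_{k-1})\ge1.$$
The two arguments of the logit thus sum to at least $(2\alpha+h)/(\alpha+\beta+h)>1$.

For (2), properties (W2) and (W3) are immediate. The mean is a ratio of polynomials in the $\operatorname{sig}(v_k)$ whose denominator is positive on the closed cube. Raising $v_k$ multiplies the density by an increasing function of $p$. These facts give (W1). One minus the mean at $-v$ equals the mean at $v$ with $\alpha$ and $\beta$ exchanged. This exchange multiplies the density by a decreasing function of $p$, which gives (W4). ∎

**Lemma 3.** Let $U_1,\dots,U_h$ be copies of a variable $U\in[-\infty,\infty]$ with $U\succeq-U$, independent of each other and of the worker. Then $J=e_{h+1}W_h(e_1U_1,\dots,e_hU_h)$ satisfies $J\succeq-J$.

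*Proof.* It suffices to show that $\mathbb Ef(J)\ge0$ for every odd nondecreasing $f$. Let
$$g(\theta)=\mathbb E\big[f(W_h(e_1U_1,\dots,e_hU_h))\mid\theta\big].$$
Given $\theta$, the variables $e_kU_k$ are independent, and
$$\mathbb P(e_kU_k>t\mid\theta)=\tfrac{1+\theta}2\,\mathbb P(U>t)+\tfrac{1-\theta}2\,\mathbb P(-U>t)$$
is nondecreasing in $\theta$. By (W1), $g$ is nondecreasing. At $\theta=0$ the arguments of $W_h$ are symmetric, so (W4) gives $g(0)\ge0$. Hence
$$\mathbb Ef(J)=\mathbb E[\theta g(\theta)]\ge g(0)\,\mathbb E\theta\ge0.\qquad∎$$

**Proof of Lemma 2.** Increasing $k$ by one replaces a $\mathrm{Bernoulli}(p)$ summand of $N_{h,k}$ by a $\mathrm{Bernoulli}(1-p)$ summand. Since $w_h$ is increasing, this changes $\mathbb E[w_h(N_{h,k})\mid p]$ by $-\theta$ times a nonnegative number. Multiplying by $\theta$ proves monotonicity. Lemma 3 with $U=+\infty$ gives $d_{h,0}\ge0$, and $d_{0,0}=w_0\mathbb E\theta>0$. ∎

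**Proof of Theorem 1.** Fix $R$. The ban on repeated worker–task pairs constrains fewer than $L$ entries per sweep. The sweeps are therefore within $O_R(1/M)$ in total variation of independent uniform permutations.

Explore backwards the labels on which $u_i(R)$ depends. Their number is bounded in terms of $L$ and $R$. With probability tending to one, no task is discovered twice and no explored session straddles two sweeps. The positions become independent and uniform. Thus $u_i(R)$ converges in total variation to $U_R=J_1+\dots+J_R$, where the increments are independent and
$$J_r\overset d=e_{H+1}W_H\big(e_1U^{(1)}_{r-1},\dots,e_HU^{(H)}_{r-1}\big).$$
Here the $U^{(k)}_{r-1}$ are independent copies of $U_{r-1}$, and $U_0=0$.

Stochastic domination is preserved by independent sums. By Lemma 3 and induction, $U_r\succeq-U_r$ and $\mathbb E[J_r\mid H]\ge0$ for all $r$. The term $H=0$ gives $\mathbb EJ_r\ge w_0\mathbb E\theta/L$. Hoeffding's inequality then yields $\mathbb E\operatorname{sig}(-U_r)\le Ce^{-cr}$. By (W1) and (W2), we can couple the increments so that
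$$\mathbb E|J_r-J_\infty|\le Ce^{-cr}.\tag{5}$$

The variable $J_\infty$ has mean $D_+>0$ and takes both values $\pm w_0$ with positive probability. So $F<1$, and the minimum is attained at some $\lambda>0$. By (5), $\prod_{r\le R}\mathbb Ee^{-\lambda J_r}=\Theta(F^R)$.

Tilt each $J_r$ by $e^{-\lambda J_r}$. By (5) and the optimality of $\lambda$, the tilted $U_R$ has mean $O(1)$ and variance $\Theta(R)$. The Berry–Esseen theorem gives tilted probability $O(R^{-1/2})$ to every unit interval, and $\Omega(R^{-1/2})$ to $[-B,0)$ for a large constant $B$. Undoing the tilt multiplies probabilities by $\Theta(F^R)e^{\lambda U_R}$. Hence both $\mathbb P(U_R<0)$ and $\mathbb P(U_R\le0)$ are $\Theta(F^R/\sqrt R)$.

Finally, let the crowd be $\mathrm{Beta}(\alpha,\beta)$. Condition on $H=h$ and on $a$ correct earlier labels, and put $\bar p=(a+\alpha)/(h+\alpha+\beta)$. The conditional mean of $e^{-\lambda J_\infty}$ is
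$$\bar p^{1-\lambda}(1-\bar p)^\lambda+\bar p^\lambda(1-\bar p)^{1-\lambda}.$$
This is minimised at $\lambda=1/2$. Thus $F=\mathbb E\,2\sqrt{\bar p(1-\bar p)}$, which is the definition of $F_{fast}$. ∎

**Proof of Theorem 2.** We use the Lovász local lemma (Alon and Spencer, 2016, Chapter 5) in the following form. Suppose that each of $m$ events has probability at most $1/(e(\Delta+1))$ and is mutually independent of all but at most $\Delta\ge1$ of the others. Then none of them occurs with probability at least $2^{-m}$.

Let $J_k^-(t)$ be the increment that task $k$ would receive in sweep $t$ if its predecessors had margin $-\infty$. These variables depend only on the labels. They are independent over $t$, with means $d_{h(k,t),h(k,t)}$. Choose $K$ so that the true increment is within $b/4$ of $J_k^-(t)$ whenever all predecessors have margin at most $-K$. Let $n$ be a large multiple of $P$, and let $\ell\ge0$ be an integer.

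*Creating a wrong ball.* Let $\mathcal S$ be the event that all labels on $B_i(\ell+n)$ in the first $n$ sweeps are wrong. Jensen's inequality, applied to each worker, gives
$$\mathbb P(\mathcal S)\ge(1-\mathbb Ep)^{n|B_i(\ell+n)|}.$$
On $\mathcal S$, for $r\le n$, each of the first $r$ increments of every task in $B_i(\ell+n-r)$ is at most $-w_0$. Indeed, its predecessors have wrong labels and, by induction on $r$, nonpositive margins. The arguments of $W_h$ are then nonnegative, and (W1) and (W3) apply. This settles $R\le n$.

*Controlling later noise.* Let $\mathcal G_k$ be the event that
$$\sum_{t=n+1}^rJ_k^-(t)\le-\tfrac34b(r-n)+\tfrac12w_0n\qquad\text{for all }r>n.$$
By Hoeffding's inequality and a union bound over $r$, $\mathbb P(\mathcal G_k^c)\to0$ as $n\to\infty$, uniformly in $k$. The event $\mathcal G_k$ depends only on workers who label $k$, and the graph has degree at most $P(L-1)$. For large $n$, the local lemma shows that all $\mathcal G_k$ with $k\in B_i(\ell)$ hold with probability at least $2^{-|B_i(\ell)|}$. They are jointly independent of $\mathcal S$, since no session straddles the end of sweep $n$.

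*Survival.* Assume all these events, and put $\kappa=\min(w_0,b)/2$. Let $n_0=n$ and $n_{j+1}=\lfloor(1+\kappa/(2A))n_j\rfloor$. We claim that every task in $B_i(\ell-j)$ has margin at most $-K$ throughout $[n-1,n_j]$.

For large $n$, this holds at $j=0$. Assume it for $j$, and take $k\in B_i(\ell-j-1)$. Its update in sweep $r$ uses margins of neighbours from time $r-1$ or $r-2$. Hence, for $n\le r\le n_j$,
$$u_k(r)\le-\tfrac12w_0n-\tfrac12b(r-n)\le-\kappa r.$$
Increments are bounded by $A$, so $u_k(r)\le-\kappa n_j/2\le-K$ for $n_j\le r\le n_{j+1}$. This proves the claim.

For large $n$ the sequence $n_j$ grows geometrically, so some $\ell=O(\log R)$ gives $n_\ell\ge R$. This proves the first bound. Imposing the same events on all $M$ tasks proves the second. For the symmetric statement, use correct labels in $\mathcal S$ and reverse the signs of the margins. ∎

### Cyclic ties on the line

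Let $\gcd(M,L)=1$. Then $h(i,r)=(i+(r-1)M)\bmod L$, so a task takes every position once in any $L$ consecutive sweeps. Use this formula to define the process for all $i\in\mathbb Z$, with new workers in each sweep. The margin $u_i(R)$ depends only on labels of tasks in $[i-(L-1)R,i]$. Its law therefore agrees with that in the finite system when $L(R+1)\le i<M$. The remaining tasks are a vanishing fraction, so we may prove the upper bounds on $\mathbb Z$.

Fix $n\ge0$. Let $\mathcal F_i$ be generated by all labels in the first $n$ sweeps and all labels of tasks $\le i$. Let $\delta_i(t)=d_{h(i,t),k}$, where $k$ counts the predecessors with margin $\le0$ at time $t-1$. For $\epsilon>0$ and $m\ge\max(n,1)$, define the event
$$E_i(m)=\Big\{\Big|u_i(r)-u_i(n)-\sum_{t=n+1}^r\delta_i(t)\Big|>\epsilon r\ \text{ for some }r\ge m\Big\}\in\mathcal F_i.$$

**Lemma 4.** We have $\mathbb P(E_i(m)\mid\mathcal F_{i-L})\le Ce^{-cm}$. The constants depend on $\epsilon$, but not on $i$, $m$ or $n$.

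*Proof.* Let $\bar J(t)$ be the increment obtained by replacing positive predecessor margins by $+\infty$ and the others by $-\infty$. A worker who labels $i$ labels no task $\le i-L$. So, given $\mathcal F_{i-L}$, the variables $\bar J(t)-\delta_i(t)$ for $t>n$ are bounded martingale differences. By Azuma's inequality, their sum up to $r$ exceeds $\epsilon r/3$ in absolute value with probability at most $2e^{-cr}$.

For large $K$, the true increment is within $\epsilon/3$ of $\bar J(t)$ unless some $k\in(i-L,i)$ has $|u_k(t-1)|\le K$. Put $\zeta=\epsilon/(6AL)$. It remains to show that, for each such $k$, there are more than $\zeta r$ exceptional times in $(n,r]$ with conditional probability at most $Ce^{-cr}$.

Condition on $\mathcal F_{k-1}\supseteq\mathcal F_{i-L}$ and on the labels of $k$ in nonzero positions. This fixes all the weights of task $k$. Its remaining labels occur once every $L$ sweeps, have weight $w_0$, and are independently correct with probability $\mathbb Ep\in(0,1)$. The largest atom of a binomial with $t$ such trials is $O(t^{-1/2})$. Hence, from any starting value, the margin lies in $[-K,K]$ after $t$ more sweeps with probability $O(t^{-1/2})$.

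Divide time into blocks of a large constant length. Given the past, the expected fraction of exceptional times in a block is at most $\zeta/2$. Azuma's inequality over the blocks gives the required bound. Summing over $r\ge m$ completes the proof. ∎

**Proof of Theorem 3.** In case 1, take $n=0$ and $\epsilon=D_-/2$. Lemma 2 gives $\sum_{t\le R}\delta_i(t)\ge D_-R-O(1)$, and Lemma 4 gives the result.

The lower bounds in cases 2 and 3 follow from Theorem 2 with $P=L$, since $|B_i(\rho)|\le2L\rho+1$. We now prove the upper bound in case 2.

*Parameters.* Choose $\rho_1,\rho_2$ with $s_-<1/\rho_2<1/\rho_1<s_+$, and set
$$\gamma=\min\big\{\Phi_+(1/\rho_1),\tfrac12\Phi_-(1/\rho_2)\big\}>0,\qquad\kappa=\tfrac12\min(w_0,D_+),$$
$$\epsilon=\min(\gamma/4,\kappa/2),\qquad\Lambda=\max(\rho_2^L,\,8A/\gamma).$$
We choose a large integer $\ell$ next, and a large integer $n$ last. Put
$$S_j=\Lambda n\rho_1^j,\qquad T_j=\Lambda^2n\rho_2^j,\qquad m_j=n\rho_1^{\max(j,0)}.$$

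Call $\xi\in\mathbb Z$ a *seed* if all labels on $[\xi-\ell-nL,\xi]$ in the first $n$ sweeps are correct. As in the proof of Theorem 2, this has probability bounded below by a positive constant. It implies $u_i(n)\ge w_0n$ for $\xi-\ell\le i\le\xi$. Say that a task $i\ge\xi-\ell$ *kills* $\xi$ if $E_i(m_{i-\xi})$ occurs.

*Claim.* If no task $\le\xi+j$ kills the seed $\xi$, where $j\ge1$, then task $\xi+j$ has positive margin throughout $[S_j,T_j]$.

To prove this, take $\xi=0$. Below, $O(1)$ terms account for rounding and for incomplete periods, and do not depend on $j$ or $n$.

We first treat the tasks in $[-\ell,0]$. Suppose that the $L-1$ left neighbours of such a task $i$ have positive margins on $[n,t]$. For $n\le r\le t+1$ and large $n$,
$$u_i(r)\ge w_0n+D_+(r-n)-\epsilon r-O(1)\ge\kappa r.$$
So $u_i$ stays positive until time $(1+\kappa/(2A))t$. Start with $t=n$ for the leftmost $L-1$ tasks. Each further group of $L-1$ tasks multiplies the horizon by this factor. For a large $\ell$ independent of $n$, the tasks $-(L-2),\dots,0$ are thus positive on $[n,\Lambda^2n]$. This interval contains their intervals $[S_j,T_j]$.

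Now let $j\ge1$, and assume that the $L-1$ tasks before $j$ are positive on their intervals. Let $\underline d(t)$ be the drift, averaged over positions, when each of them counts as right on its interval and wrong outside it. Put $\Psi(t)=\int_0^t\underline d$.

Since $S_j\le T_{j-L+1}$, none of these intervals has ended before time $S_j$. The calculation that defines (4) gives
$$\Psi(S_j)=S_j\,\Phi_+(1/\rho_1)\ge\gamma S_j.$$
If all the intervals began at time zero, $\Psi(T_j)$ would equal $T_j\Phi_-(1/\rho_2)$. Their later starts cost at most $2AS_j\le2AT_j/\Lambda$. Hence
$$\Psi(T_j)\ge2\gamma T_j-\gamma T_j/4\ge\gamma T_j.$$
On $[S_j,T_j]$, neighbours only leave their intervals. By Lemma 2, $\Psi$ is concave there, so $\Psi(r)\ge\gamma r$ throughout.

By Lemma 2 again, $\sum_{t=n+1}^r\delta_j(t)\ge\Psi(r)-An-O(1)$. Also $u_j(n)\ge-An$, and $E_j(m_j)$ does not occur. For $r\in[S_j,T_j]$ we conclude that
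$$u_j(r)\ge\gamma r-2An-\epsilon r-O(1)\ge\gamma r/2-O(1)>0.$$
The claim follows by induction.

*Some seed survives.* Fix a task $i_0$ and a large $R$. The integers $j\ge1$ with $S_j\le R\le T_j$ form an interval of length at least $c\log R$, because $\rho_1<\rho_2$. Among the locations $i_0-j$, select $\Omega(\log R)$ candidates spaced $\ell+(n+2)L$ apart. Their seed events involve disjoint workers and are independent.

Condition on the first $n$ sweeps, and let $X$ be the set of candidates that are seeds. For $i\le i_0$, let $Z_i$ count the members of $X$ killed by $i$. If $Z_i\ge1$, the leftmost such seed $\xi$ satisfies $Z_i\le i-\xi+\ell+1$. Lemma 4 therefore gives $\mathbb E[e^{Z_i}\mid\mathcal F_{i-L}]\le1+\tau_i$, where
$$\tau_i=\sum_{\xi\in X,\ \xi\le i+\ell}C\exp(i-\xi+\ell+1-cm_{i-\xi}).$$
For large $n$,
$$\sum_i\tau_i\le|X|\sum_{j\ge-\ell}C\exp(j+\ell+1-cm_j)\le|X|/2.$$

Each $Z_i$ is $\mathcal F_i$-measurable. Iterate the conditional bound within each residue class modulo $L$, and combine the classes by Hölder's inequality. This yields
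$$\mathbb E\exp\Big(\frac1L\sum_iZ_i\Big)\le e^{|X|/(2L)}.$$
If every seed is killed, then $\sum_iZ_i\ge|X|$. By Markov's inequality, this has conditional probability at most $e^{-|X|/(2L)}$. Finally, $|X|$ is a sum of $\Omega(\log R)$ independent indicators whose means are bounded below. By the claim,
$$\mathbb P(u_{i_0}(R)\le0)\le\mathbb Ee^{-|X|/(2L)}\le R^{-c}.$$

For case 3, apply the same argument to $-u$, with seeds made of wrong labels. The drifts $d_{h,k}$ become $-d_{h,h-k}$, which are again nonincreasing in $k$. The quantities $D_+,\Phi_+,\Phi_-$ become $-D_-,-\Phi_-,-\Phi_+$, so the two roots are exchanged. We obtain $\mathbb P(u_{i_0}(R)\ge0)\le R^{-c}$. ∎

### Specific crowds

**Proof of Proposition 1.** *Part 1.* Let $c_0=\mathbb E[\theta\log\frac{2+\theta}{2-\theta}]>0$. Hoeffding's inequality and the bound $|w_h|=O(\log h)$ give
$$d_{h,\lfloor h/4\rfloor}\to c_0,\qquad d_{h,\lceil3h/4\rceil}\to-c_0\qquad\text{as }h\to\infty.\tag{6}$$
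By Lemma 2, $\limsup_hd_{h,h}\le-c_0$, which proves the claim.

*Part 2.* Given $p$, the variable $N_{h,h-k}$ has the law of $h-N_{h,k}$. Hence
$$d_{h,k}+d_{h,h-k}=\mathbb E[\theta\,V_h(N_{h,k})],\qquad V_h(a)=\log\frac{a+\alpha}{a+\beta}+\log\frac{h-a+\alpha}{h-a+\beta}.\tag{7}$$
Since $V_h(a)=V_h(h-a)>0$, the conditional mean of $V_h(N_{h,k})$ is a positive even function of $\theta$. A Beta density with mean above $1/2$ is larger at $p$ than at $1-p$ for $1/2<p<1$. So (7) is positive, and $\Phi_++\Phi_->0$. In particular $\Phi_-(s_+)>0$, which means $s_+>s_-$.

*Part 3.* Let $P_h(a)$ be the probability of $a$ correct labels out of $h$. Then
$$d_{h,h}=\sum_{a=0}^hP_h(a)\,\frac{2a-h+1}{h+7}\,\log\frac{h-a+4}{a+3}.$$
Only a term with $2a=h$ can be positive. For $h=2m\ge2$, it is outweighed by the term $a=m-1$, because
$$\frac{P_h(m-1)}{P_h(m)}=\frac m{m+1}\ge\frac12,\qquad\log\frac{m+5}{m+2}>2\log\frac{m+4}{m+3}.$$
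For odd $h\ge3$, the term $a=0$ is negative. Thus $d_{h,h}<0$ for all $h\ge2$. To four decimals, the values for $h=0,1,2,3$ are
$$0.0411,\qquad0,\qquad-0.0324,\qquad-0.0588.\tag{8}$$
Their partial sums give the claim.

*Part 4.* Here the constants do not depend on $L$. For a worker of accuracy $p_0$, both $N_{h,k}$ and $h-N_{h,k}$ dominate $\mathrm{Bin}(h,1-p_0)$. Such workers therefore contribute at most $C/(h+1)$ to (7). The workers with $p=0$ always contribute a negative amount, which is at most $-\eta w_0$ when $k=h$. Consequently
$$\Phi_+(s)+\Phi_-(s)\le\frac{C\log L}L-\frac{\eta w_0}L\sum_{h=0}^{L-1}s^h.\tag{9}$$
At $s=1$ this gives $D_-<-D_+<0$ for large $L$.

At $s=1-L^{-1/2}$, the event $\{\Gamma>H/4\}\cup\{H<\sqrt L\}$ has probability $O(L^{-1/2})$. Outside it, (6) and Lemma 2 bound the drift in $\Phi_+$ below by $c_0/2$. All drifts are $O(\log L)$, so $\Phi_+(s)>0$ for large $L$. Thus $s_+>1-L^{-1/2}$, and the sum in (9) is at least $\sqrt L/2$ at $s_+$. It follows that $\Phi_-(s_+)<0$, which means $s_+<s_-$. ∎

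**Proof of Proposition 2.** Fix a task $i$ with $L\le i<M-L$, and delete its labels. For task $i+a$ with $1\le a<L$, each position $h\ge a$ becomes $h-1$. Its total drift per period in wrong surroundings is
$$\sum_{h=0}^{L-2}d_{h,h}+d_{a-1,a-1}\le\sum_{h=0}^3d_{h,h}+d_{0,0}<0,$$
by (8). Every other task keeps the total $LD_-<0$.

Run the proof of Theorem 2 on this process, with the original graph, with $b\le|d_{L-1,L-1}|$, and with $\ell$ increased by one. For task $i$ itself, let $J_i^-(t)$ be its correctness sign times $w_{L-1}(a)$, where $a$ counts the worker's wrong labels on her other tasks. This variable has mean $d_{L-1,L-1}$, so we can include the corresponding event $\mathcal G_i$ in the local lemma.

With probability at least $R^{-C}$, the events $\mathcal S$ and $\mathcal G_i$ hold and all neighbours of $i$ end with margin at most $-K$. Take $K$ large. In the final sum of Sorted SBIC, each of the first $n$ labels of $i$ then contributes at most $-w_0$ to its margin. Each later label contributes at most $J_i^-(t)+b/4$. By $\mathcal G_i$, the total is negative. ∎
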